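# On the Limits of Exact KV Cache Merging When Keys Can Move

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem shows that editing the retained values of a key–value (KV) cache cannot reproduce an attention head exactly, provided that the pairwise sums of the keys are distinct and the values are not all equal. It does not cover operators that add logit biases or rewrite keys. We treat these operators, together with slots whose coefficients are arbitrary polynomials in the query. Consider $n$ tokens whose values are not all equal, and an $m$-slot replacement that is exact on an open set of queries. Under the original pair-sum hypothesis we prove $m\ge n/2+1$, and $m\ge n$ if the values are distinct. If the triple sums of the keys are distinct, then $m\ge n$ with no further condition on the values. If the quadruple sums are distinct, the only exact $n$-slot replacement is the original cache, up to a key translation and a common factor. For arbitrary distinct keys and $d_v$-dimensional values, the value assignments that admit an exact $m$-slot replacement have dimension at most $md_v$, so almost every assignment needs $n$ slots. For distinct triple sums and replacements with positive constant masses, we also give an explicit, exponentially small error floor on fewer than $2n^3$ queries. Whether pair sums alone force $m\ge n$ when values repeat remains open.

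## 1 Introduction

A merging operator shortens the KV cache by making one slot stand for several tokens. The simplest operators change only the retained values. Others attach a logit bias to each slot (Bouyahiaoui et al., 2026), average keys (Wang et al., 2024), rescale them (Tian et al., 2026) or fit them to the attention output (Peng et al., 2026). Theorem 1 of Anonymous (2026) shows that value edits are never exact when the pairwise key sums are distinct, unless the head is constant. Its proof matches coefficients of exponentials and relies on the retained keys being original keys. An operator that moves keys can choose which exponentials collide, and so can arrange cancellations that this proof does not consider. We ask *whether this freedom can save even one slot without changing the output.*

**Contributions.**

1. **Limits of merging with movable keys** (§4). Let the values be not all equal. With distinct triple key sums, every exact replacement needs $n$ slots, even if its keys are arbitrary and its coefficients are signed or polynomial in the query. With distinct quadruple sums, the $n$-slot replacement is unique up to a key translation and a common factor. With only distinct pair sums, we obtain $n$ slots for distinct values, $n/2+1$ in general, and $2(n+1)/3$ for positive constant masses.
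2. **Removing the hypothesis on key sums** (§5). For any distinct keys, the value assignments that can be represented exactly with $m$ slots have dimension at most $md_v$. Suitable keys attain this bound whenever $m$ divides $n$. Separately, all the key-sum hypotheses hold automatically for nonzero algebraic keys under exact rotary embeddings with nonzero algebraic frequencies.
3. **An error floor** (§6). For distinct triple sums and positive constant masses, we bound the error of every shorter replacement from below on a finite set of queries, which can be placed inside any ball. The replacement's keys, biases and values may be arbitrarily large.

## 2 Related work

**Exact merging.** The closest result is Theorem 1 of Anonymous (2026). We start from its cross-multiplied identity and recover it as a special case. Usami et al. (2026) allow arbitrary replacement keys, values and positive masses, and prove that a sum of $d$ coordinate sigmoids needs exactly $2^d$ slots. They take limits along rays of queries. That method also handles any cache with distinct values whose keys are all vertices of their convex hull, but it does not detect interior keys, and its approximate form needs unbounded queries. Their affine-rank bound works on finitely many queries but certifies at most $d_v+1$ slots. Our results need neither convex position nor a relation between $n$ and the dimensions.

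**Identifiability.** Alvarez (2026) and He and Yu (2026) require two caches to agree after a further token is appended. This determines the attention numerator and normaliser separately, and hence the cache. We assume only that their ratios agree. The difficulty is then that of sparse rational functions, whose sparsest representation need not be in lowest terms (Roche, 2018). Identifiability results for softmax-gated mixtures use full conditional densities (Nguyen et al., 2023) or linearly independent expert functions (Nguyen et al., 2024). Neither is available for the output of a head with more than $d_v$ constant values.

**Outside our scope.** Coreset, streaming and minimax bounds quantify approximation over classes of caches (Liberty et al., 2026; Chen et al., 2026; Haverbeck et al., 2026). We study each individual cache at zero or very small error, and do not improve those rates.

## 3 Setup

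We consider one head and absorb the factor $1/\sqrt d$ into the keys. The dense cache has $n\ge2$ tokens with keys $k_i\in\mathbb R^d$, values $v_i\in\mathbb R^{d_v}$ and masses $w_i>0$. Its output is $o=N/Z$, where

$$N(q)=\sum_{i=1}^n w_iv_i\,e^{q\cdot k_i},\qquad Z(q)=\sum_{i=1}^n w_i\,e^{q\cdot k_i}.$$

Standard attention has $w_i=1$. Tokens with equal keys can be fused by adding their masses and taking the weighted mean of their values, so we assume throughout that the keys are distinct.

A *replacement* with $m$ slots has distinct keys $\kappa_j\in\mathbb R^d$ and output $\hat o=\hat N/\hat Z$, where

$$\hat N(q)=\sum_{j=1}^m U_j(q)\,e^{q\cdot\kappa_j},\qquad \hat Z(q)=\sum_{j=1}^m P_j(q)\,e^{q\cdot\kappa_j}\not\equiv0 .$$

Here $P_j$ is a real polynomial and $U_j$ is an $\mathbb R^{d_v}$-valued polynomial. They may have any degree and are not both zero. The replacement is *ordinary* if $P_j=p_j>0$ and $U_j=p_ju_j$ are constants, so that slot $j$ has value $u_j$ and logit bias $\log p_j$. Value edits, mass compensation and key rewriting all give ordinary replacements.

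A replacement is *exact* if $\hat o=o$ on a nonempty open set of queries. By analyticity, we then have, for all $q$,

$$\sum_{i,j} w_i\,\bigl(v_iP_j(q)-U_j(q)\bigr)\,e^{q\cdot(k_i+\kappa_j)}=0. \tag{1}$$

We call $k_i+\kappa_j$ the *frequency* of the term $(i,j)$. Exponentials with distinct frequencies are linearly independent over the polynomials, so the terms of each frequency in (1) sum to zero.

The keys are in *general position of order $h$* if distinct multisets of $h$ keys have distinct sums, that is, if they form a $B_h$ set. Each order implies the lower ones. Order 2 is the hypothesis of Anonymous (2026). For every $h$, the condition excludes only finitely many proper linear subspaces of key configurations.

## 4 The limits of merging with movable keys

A term of (1) must vanish unless another term shares its frequency. We first count how often frequencies can be shared, in a form that also serves §6.

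Given points $x_1,\dots,x_n$ and a set $\Omega$ in a Euclidean space, call token $i$ *free at* $z\in\Omega$ if $z+x_i-x_l\notin\Omega$ for every $l\ne i$. Call $z,z'\in\Omega$ *linked* if $z-z'=x_a-x_b$ for some $a\ne b$.

**Lemma 1 (Free tokens).** *Suppose that the sums of the $x_i$ over distinct multisets of $h$ indices are at distance at least $\gamma>0$. Let $\Omega$ lie in a union of $m$ open balls of radius $\gamma/2$.*

*(i) If $h\ge2$, at least $n-m+1$ tokens are free at each point of $\Omega$.*

*(ii) If $h\ge2$, the centres of the balls are among the $x_l$, and $x_i$ is not a centre, then $i$ is free at every point of $\Omega$.*

*(iii) If $h\ge3$ and $m<n$, any two linked points have a common free token.*

For an exact replacement we take $x_i=k_i$ and $\Omega=\{\kappa_1,\dots,\kappa_m\}$, and identify each slot with its key. Say that token $i$ *matches* slot $j$ if $U_j=v_iP_j$. A token that is free at a slot matches it, because the corresponding term is alone at its frequency. All tokens that match a given slot have the same value, because $(P_j,U_j)\neq(0,0)$.

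**Lemma 2 (Linked slots).** *If the values are not all equal, every exact replacement has two linked slots such that no token matches both.*

**Theorem 1 (Exactness).** *Suppose that the values are not all equal and that a replacement with $m$ slots is exact. Let $\mu$ be the largest number of tokens that share one value.*

*(a) If the keys are in general position of order 2, then*
$$m\ \ge\ \max\{\,n-\mu+1,\ n/2+1\,\},$$
*and the slot keys do not form a proper subset of the original keys. In particular, $m\ge n$ if the values are distinct.*

*(b) If the keys are in general position of order 3, then $m\ge n$.*

*(c) If the keys are in general position of order 4 and $m=n$, there are a vector $z$ and a nonzero polynomial $H$ such that, after reordering the slots,*
$$\kappa_i=k_i+z,\qquad P_i=Hw_i,\qquad U_i=Hw_iv_i\qquad\text{for all } i.$$

The proof of (b) takes the two slots from Lemma 2. Every token gives a nonzero term at one of them, and another slot is needed to cancel that term. Distinct triple sums let us choose these slots to be different for different tokens (Appendix A).

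Part (a) contains the theorem of Anonymous (2026). An exact value-only merge that evicts a token uses a proper subset of the keys, so all values equal some $c$. Linear independence then forces every edited value to equal $c$ as well.

Positive masses give more under the same pair-sum hypothesis, because cancelling terms must have opposite signs.

**Proposition 1 (Ordinary replacements).** *Suppose that the keys are in general position of order 2 and the values are not all equal. Every exact ordinary replacement has $m\ge 2(n+1)/3$. If every repeated value is a vertex of the convex hull of the values, then $m\ge n$.*

**The role of the hypotheses.** Distinct keys alone do not suffice. Take unit masses and keys $b+c$, where $b\in B$, $c\in C$ and all these sums are distinct. If the value depends only on $b$, the factor $\sum_{c\in C}e^{q\cdot c}$ cancels and $|B|$ slots are exact. Usami et al. (2026) note this cancellation for the cube.

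Order 4 cannot be lowered to order 3 in part (c). The scalar keys $0,1,10,13$ have distinct triple sums. Give them unit masses and values $0,0,1,1$. With $t=e^q$,

$$o=\frac{t^{10}+t^{13}}{1+t+t^{10}+t^{13}}=\frac{t^{10}-t^{11}+t^{12}}{1+t^{10}-t^{11}+t^{12}},$$

which is a different four-slot replacement with one negative mass.

## 5 Removing the hypothesis on key sums

The product example above needs special values as well as special keys. This is true of every exact compression.

**Theorem 2 (Arbitrary keys).** *Fix any distinct keys and positive masses. The set of $(v_1,\dots,v_n)\in\mathbb R^{nd_v}$ that admit an exact replacement with at most $m$ slots lies in a countable union of semialgebraic sets of dimension at most $md_v$. In particular, for Lebesgue-almost every choice of values, every exact replacement has at least $n$ slots.*

The product example attains dimension $md_v$ whenever $m$ divides $n$. A parameter count does not give the theorem: an ordinary replacement has $m(d+d_v+1)$ parameters, which exceeds $nd_v$ at $m=n/2$ when $d=d_v$. The proof instead uses unique factorisation, which shows that $\hat N$ determines $N$ up to scale and finitely many choices.

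Rotary embeddings (Su et al., 2024) give another way to dispense with the hypothesis. They rotate the $r$th coordinate plane of the key at position $t$ through the angle $t\theta_r$.

**Corollary 1 (Rotary keys).** *Suppose that the tokens have distinct integer positions and that their keys before rotation are nonzero vectors with algebraic entries. Suppose that all coordinate planes are rotated exactly, with nonzero algebraic frequencies $\theta_r$. Then the rotated keys are in general position of every order. If the values are not all equal, all conclusions of Theorem 1 hold.*

Floating-point entries and the frequencies $10000^{-2r/d}$ are algebraic. The keys before rotation may all coincide, so the corollary includes verbatim repetition.

## 6 Approximate merging: an error floor

Theorem 1 does not by itself prevent the error from tending to zero as slot keys collide or parameters diverge. The next result excludes this for ordinary replacements.

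Choose a base query $q_0$ and a step $\xi\in\mathbb R^d$ such that the numbers $x_i=\xi\cdot k_i$ lie in an interval of length 1. Put

$$Q=\{\,q_0+s\xi:\ s=0,1,\dots,nm(2m+1)-1\,\}.$$

Let $\alpha$ be the smallest dense attention weight $w_ie^{q\cdot k_i}/Z(q)$ over all $i$ and all $q\in Q$. Let $\Delta=\max_{i,l}\|v_i-v_l\|$.

**Theorem 3 (Error floor).** *Suppose that the sums of the $x_i$ over distinct multisets of $h$ indices differ by at least $\gamma>0$. Consider an ordinary replacement with $m<n$ slots, and assume one of the following:*

- *$h=3$;*
- *$h=2$ and $m\le(n+1)/2$;*
- *$h=2$ and every slot key is an original key.*

*Then*
$$\max_{q\in Q}\|\hat o(q)-o(q)\|\ \ge\ \Delta\,\alpha^3\,(\gamma/150)^{\,n(m+2)} .$$

The proof smooths each slot over an interval of length $\gamma$ and applies Lemma 1 to the union of these intervals. A variance estimate takes the place of Lemma 2.

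**Corollary 2 (Mean error).** *Suppose that the keys are in general position of order 3 and the values are not all equal. Let the query law have a density bounded below by a positive constant on some ball. Then the infimum of $\mathbb E\|\hat o(q)-o(q)\|$ over ordinary replacements with fewer than $n$ slots is positive.*

## 7 Discussion and conclusion

Our bounds count slots. A polynomial slot may hold arbitrarily many numbers, so the exact bounds also apply to moment corrections that enter the numerator and normaliser polynomially. They do not apply to arbitrary decoders or to query-dependent retrieval.

**Limitations.** We do not prove $m\ge n$ for all nonconstant values under the pair-sum hypothesis alone. For ordinary replacements, a counterexample would have to move keys, keep at least $2(n+1)/3$ slots, and have a repeated value that is not a vertex of the convex hull of the values. The floor in Theorem 3 is exponentially small and is not claimed to be sharp, so it does not predict benchmark accuracy. Corollary 1 concerns keys before the rotation is rounded; for stored keys, general position is a finite condition that must be checked. All results concern a single head.

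**Conclusion.** When the triple key sums are distinct and the head is not constant, no combination of value edits, biases, moved keys and polynomial coefficients saves a slot exactly. The same holds for any distinct keys with almost every choice of values.

## A Derivations

**Lemma 1.** Padding multisets with a fixed index shows that the separation $\gamma$ also holds at every order below $h$. Each ball contains at most one point of a $\gamma$-separated set, so a $\gamma$-separated subset of $\Omega$ has at most $m$ points.

(i) For each token $i$ that is not free at $z$, choose $l(i)\ne i$ with $z+x_i-x_{l(i)}\in\Omega$. This point is at distance at least $\gamma$ from $z$. The points chosen for $i\ne i'$ differ by $(x_i+x_{l(i')})-(x_{i'}+x_{l(i)})$, which has norm at least $\gamma$ because $i\notin\{i',l(i)\}$. Hence at most $m-1$ tokens are not free.

(ii) Suppose that $l\ne i$, and that $z$ and $z+x_i-x_l$ lie in the balls centred at $x_a$ and $x_b$. Then $\|x_a+x_i-x_b-x_l\|<\gamma$, so $\{a,i\}=\{b,l\}$ as multisets. This is impossible, since $i\ne b$ and $i\ne l$.

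(iii) Write the linked points as $z+x_a$ and $z+x_b$ with $a\ne b$, and suppose that no token is free at both. For each $i\notin\{a,b\}$, choose $\pi(i)\in\{a,b\}$ and $\rho(i)\ne i$ such that

$$z_i:=z+x_{\pi(i)}+x_i-x_{\rho(i)}\in\Omega. \tag{2}$$

For $i\in\{a,b\}$ put $\pi(i)=\rho(i)=i$, so that (2) still holds. For $i\neq l$,

$$z_i-z_l=(x_i+x_{\pi(i)}+x_{\rho(l)})-(x_l+x_{\pi(l)}+x_{\rho(i)}).$$

If $i\notin\{a,b\}$, the index $i$ occurs in the first triple and not in the second, so $\|z_i-z_l\|\ge\gamma$. The case $l\notin\{a,b\}$ is symmetric, and $\|z_a-z_b\|=\|x_a-x_b\|\ge\gamma$. Thus $\Omega$ contains $n$ points that are $\gamma$-separated, which contradicts $m<n$. □

**Lemma 2.** Suppose that every linked pair of slots is matched by a common token. Let $\mathcal C$ be a connected component of the graph of links. If $\mathcal C$ is a single slot, every token is free at it and therefore matches it. All values are then equal, a contradiction.

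Otherwise each slot of $\mathcal C$ is matched by tokens of exactly one value, and this value is the same at linked slots. So there is a vector $c$ with $U_j=cP_j$ and $P_j\ne0$ for all $j\in\mathcal C$. Distinct terms with equal frequencies belong to linked slots, so (1) remains true when $j$ is restricted to $\mathcal C$:

$$\bigl(N(q)-cZ(q)\bigr)\sum_{j\in\mathcal C}P_j(q)e^{q\cdot\kappa_j}=0 .$$

The second factor is a nonzero analytic function, so $N=cZ$. Since the keys are distinct, every $v_i$ equals $c$, again a contradiction. □

**Theorem 1.** (a) By Lemma 1(i), each slot is matched by at least $n-m+1$ tokens. These share one value, so $n-m+1\le\mu$. The two slots of Lemma 2 are matched by disjoint sets of tokens, so $2(n-m+1)\le n$. If the slot keys formed a proper subset of the original keys, Lemma 1(ii) would give a token that matches every slot, contrary to Lemma 2.

(b) If $m<n$, Lemma 1(iii) contradicts Lemma 2.

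(c) Translate all slot keys so that the two slots of Lemma 2 are $k_a$ and $k_b$. For each $i\notin\{a,b\}$, choose $\pi(i)\in\{a,b\}$ such that $i$ does not match the slot $k_{\pi(i)}$. Then $i$ is not free at that slot, and we can complete the construction (2) with $z=0$. It gives $n$ distinct slots $z_i=k_{\pi(i)}+k_i-k_{\rho(i)}$. Since $m=n$, these are all the slots.

We claim that $\rho(i)=\pi(i)$ for every $i$. Otherwise, by symmetry, some $i\notin\{a,b\}$ has $\pi(i)=a$ and $r:=\rho(i)\notin\{a,i\}$. We show that $a$ is free at $k_a$, that $a$ is free at $z_i$, and that $i$ is free at $z_i$. A failure of these statements would give, respectively, a slot $z_g$ and an index $l$ with

$$
\begin{aligned}
2k_a+k_{\rho(g)}&=k_g+k_{\pi(g)}+k_l, && l\ne a,\\
2k_a+k_i+k_{\rho(g)}&=k_g+k_{\pi(g)}+k_r+k_l, && l\ne a,\\
k_a+2k_i+k_{\rho(g)}&=k_g+k_{\pi(g)}+k_r+k_l, && l\ne i.
\end{aligned}
$$

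In each line the two multisets of indices must agree. In the first two lines, $a$ occurs at least twice on the left, which forces $g=\pi(g)=a$. But then $\rho(g)=a$, so $a$ occurs three times on the left and only twice on the right. In the third line, $i$ occurs at least twice on the left and at most once on the right. All three statements therefore hold.

It follows that $a$ and $i$ both match $z_i$, so $v_i=v_a$. Since $a$ matches $k_a$, so does $i$. This contradicts the choice of $\pi(i)$ and proves the claim.

We may now index the slots so that $\kappa_i=k_i$. The frequency $2k_i$ in (1) gives $U_i=v_iP_i$. The frequency $k_i+k_l$ then gives

$$(v_i-v_l)(w_iP_l-w_lP_i)=0 .$$

Thus $P_i/w_i=P_l/w_l$ whenever $v_i\ne v_l$. The graph that joins tokens with different values is connected, so all the $P_i/w_i$ equal one nonzero polynomial $H$. □

**Proposition 1.** Since $n\ge2(n+1)/3$, we may assume $m<n$. The term $(i,j)$ has coefficient $w_ip_j(v_i-u_j)$. By general position, two slots share at most one frequency. By Lemma 1(i), each slot value is the value of at least $n-m+1\ge2$ tokens. Let $K$ be the number of distinct slot values. The output is not constant, so $K\ge2$.

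*The bound $2(n+1)/3$.* If $K\ge3$, then $3(n-m+1)\le n$, which suffices. Let $K=2$, and apply an affine functional that sends the two slot values to $0$ and $1$. This preserves exactness and makes the values scalar. Let $m_0$ and $m_1$ count the slots of each value, and write $n_{>0}$ for the number of tokens with positive value, and similarly for other ranges. At least $n-m+1$ tokens have each of the values $0$ and $1$, so

$$n_{<0}+n_{>1}\le 2m-n-2. \tag{3}$$

A slot of value $0$ has $n_{>0}$ positive terms and $n_{<0}$ negative terms. At most $m_1$ of its frequencies are shared with slots of value $1$. Consider the frequencies that carry a positive term and are used only by slots of value $0$. Together they carry at least $m_0(n_{>0}-m_1)$ positive terms. Each also carries a negative term, so there are at most $m_0n_{<0}$ of them.

Such a frequency with $s$ positive terms is shared by at least $s+1$ slots. It therefore accounts for at least $s(s+1)\ge4s-2$ ordered pairs of slots of value $0$. No pair is counted twice, and there are $m_0(m_0-1)$ pairs. Dividing by $m_0$ gives the first inequality below, and the symmetry $v\mapsto1-v$ gives the second:

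$$4(n_{>0}-m_1)-2n_{<0}\le m_0-1,\qquad 4(n_{<1}-m_0)-2n_{>1}\le m_1-1 .$$

Add them, and use (3) and $n_{>0}+n_{<1}\ge n$. The result is $4(n-m)-2(2m-n-2)\le m-2$, that is, $9m\ge6n+6$.

*Repeated values at vertices.* Every slot value $c$ is now a vertex, so some linear functional $\ell$ satisfies $\ell(v_i-c)>0$ whenever $v_i\ne c$. Let $n_c$ and $m_c$ count the tokens and slots of value $c$, and fix one such slot. It has $n-n_c$ terms on which $\ell$ is positive. Each shares its frequency with a term on which $\ell$ is negative, and that term belongs to a slot whose value is not $c$. These slots are distinct, so $n-n_c\le m-m_c$. Summing over the $K$ slot values gives $(K-1)n\le(K-1)m$, which contradicts $m<n$. □

**Theorem 2.** Each coordinate of the values satisfies a scalar identity $N\hat Z=Z\hat N$ with $\hat Z\ne0$. It therefore suffices to prove the bound $m$ for $d_v=1$ and take a product over coordinates.

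Expand $P_j$ and $U_j$ in monomials of $q$. Since $N$ and $Z$ have constant coefficients, the identity holds separately for each monomial. Keeping one that occurs in $\hat Z$, we may assume that all $P_j$ and $U_j$ are constants.

Let $\Lambda$ be the additive group generated by the keys. The identity also holds separately for the slots in each coset of $\Lambda$. Keep a coset whose contribution to $\hat Z$ is nonzero, and translate it to $\Lambda$. The slot keys now form a set $T\subset\Lambda$ with $|T|\le m$, and there are countably many such sets.

The group $\Lambda$ is finitely generated and torsion-free. Real exponential sums with frequencies in $\Lambda$ therefore form a Laurent polynomial ring. This ring has unique factorisation, and its units are the nonzero multiples of single exponentials. Identifying sums with their coefficient vectors, define the semialgebraic set

$$W_T=\{(N,\hat Z,\hat N)\in\mathbb R^n\times\mathbb R^T\times\mathbb R^T:\ N\ne0,\ \hat Z\ne0,\ N\hat Z=Z\hat N\}.$$

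We use a standard consequence of semialgebraic triviality (Bochnak et al., 1998, §9.3). For a coordinate projection of a nonempty semialgebraic set, the dimension of the set minus that of its image lies between the smallest and largest dimensions of the nonempty fibres.

First project $W_T$ to $\hat N$. On a nonempty fibre, $N$ divides the fixed nonzero element $Z\hat N$. This element has finitely many divisors up to units, and only finitely many frequency shifts of each divisor are supported on the keys. So $N$ lies in a finite union of lines, and it determines $\hat Z$. The fibres have dimension at most $1$, and hence $\dim W_T\le m+1$.

Next project $W_T$ to $N$. Every nonempty fibre has dimension at least $1$, since $(\hat Z,\hat N)$ can be rescaled. The image thus has dimension at most $m$. The values depend on $N$ by a linear isomorphism, and the excluded case $N=0$ adds one point. □

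**Corollary 1.** Identify the $r$th coordinate plane with $\mathbb C$. The component of $k_l$ in this plane is $\zeta_{lr}e^{\mathrm i t_l\theta_r}$, where $t_l$ is the position and $\zeta_{lr}$ is algebraic. Suppose that $\sum_l c_lk_l=0$ with rational $c_l$. Then, for each $r$,

$$\sum_l c_l\zeta_{lr}\,(e^{\mathrm i\theta_r})^{t_l}=0 .$$

The exponential of a nonzero algebraic number is transcendental (Lindemann, 1882), and the integers $t_l$ are distinct. Hence $c_l\zeta_{lr}=0$ for all $l$ and $r$. Each key has a nonzero component, so every $c_l$ vanishes. The keys are thus linearly independent over $\mathbb Q$, which implies general position of every order. □

### A.1 The error floor

We first show that a small exponential sum has small local averages of its coefficients, however close its frequencies are. Interpolation combined with a contour integral is a standard device of the power-sum method (Turán, 1984); we prove the form needed here.

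**Lemma 3 (Local averages).** *Let $M\ge1$ and $0<\delta\le1/2$. Let $\varphi$ be the probability density proportional to $(\cosh\delta-\cosh x)_+^M$. Suppose that $c_r$ and $\nu_r$ are real and that $\bigl|\sum_{r=1}^Mc_re^{s\nu_r}\bigr|\le B$ for all integers $|s|<M$. Then, for every real $f$,*

$$\Bigl|\sum_{r=1}^Mc_r\,\varphi(f-\nu_r)\Bigr|\le B\,(45/\delta)^M .$$

*Proof.* Since $\varphi$ is even, we may negate $f$ and all the $\nu_r$, and so assume $f\ge0$. Put $t_r=e^{\nu_r-f}$. Then $|\sum_rc_rt_r^s|\le B$ for $0\le s<M$. Hence $|\sum_rc_rL(t_r)|\le B\|L\|_1$ for every polynomial $L$ of degree less than $M$, where $\|L\|_1$ is the sum of the moduli of its coefficients.

Let $\Gamma$ be the circle with diameter $[e^{-\delta},e^{\delta}]$. Its radius is $R=\sinh\delta\le1.05\,\delta$. For nonreal $\zeta\in\Gamma$, put $\tau=|\operatorname{Im}\zeta|$ and

$$L_\zeta(t)=\sum_{r=1}^M\frac1{\zeta-t_r}\prod_{l<r}\frac{t-t_l}{\zeta-t_l}=\frac1{\zeta-t}\Bigl(1-\prod_{l=1}^M\frac{t-t_l}{\zeta-t_l}\Bigr).$$

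The second form follows by telescoping and gives $L_\zeta(t_r)=1/(\zeta-t_r)$. We have $|\zeta-t_l|\ge\tau$ and

$$\frac{1+t_l}{|\zeta-t_l|}\le1+\frac{1+|\zeta|}{\tau}\le\frac4\tau .$$

The first form therefore gives $\|L_\zeta\|_1\le M(4/\tau)^M$.

Now let $G(\zeta)=\bigl((\zeta-e^{-\delta})(e^\delta-\zeta)/(2\zeta)\bigr)^M$, so that $G(e^x)=(\cosh\delta-\cosh x)^M$. On $\Gamma$ we have $|(\zeta-e^{-\delta})(e^\delta-\zeta)|=2R\tau$ and $|\zeta|\ge1/2$, so $|G(\zeta)|\le(2R\tau)^M$. The pole of $G$ lies outside $\Gamma$. A node $t_r$ on $\Gamma$ is a zero of $G$ and causes no singularity below. By the residue theorem,

$$\Bigl|\sum_rc_r\bigl(\cosh\delta-\cosh(f-\nu_r)\bigr)_+^M\Bigr|=\Bigl|\frac1{2\pi\mathrm i}\oint_\Gamma G(\zeta)\sum_r\frac{c_r}{\zeta-t_r}\,d\zeta\Bigr|\le RBM(8R)^M .$$

Restricting to $|x|\le\delta/2$ shows that the normalising integral of $\varphi$ is at least $\delta(3\delta^2/8)^M$. The quotient is at most $1.05\,MB\,(22.4/\delta)^M\le B(45/\delta)^M$. □

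**Theorem 3.** Let $\varepsilon$ be the maximum error on $Q$, and assume $\Delta>0$. Project all values and slot values onto the direction of a pair with $\|v_i-v_l\|=\Delta$. The values become scalars with range $\Delta$, and the error does not increase.

Put $M=nm$ and $y_j=\xi\cdot\kappa_j$, and write $o(s)$ and $\hat o(s)$ for the outputs at $q_0+s\xi$. Adding a constant to all the $x_i$, or to all the $y_j$, changes neither function. We may thus assume $|x_i|\le1/2$. Note that $\gamma\le1$.

*Step 1: a dominant slot.* The slot logits are affine in $s$, so the set on which a given slot has the largest logit is an interval. Hence one slot $j^*$ has the largest logit on $n+2M$ consecutive points of the grid. Let $I$ consist of the middle $n$ of these values of $s$, and normalise $y_{j^*}=0$.

Take $\varphi$ from Lemma 3 with $\delta=\gamma/2$, and let $\Omega=\bigcup_j(y_j-\delta,y_j+\delta)$. This set has measure at most $m$. Freeness and links are invariant under the translations just made. By Lemma 1(i), every point of $\Omega$ has a free token. Any two linked points have a common free token: in the three cases of the theorem, this follows from parts (iii), (i) and (ii) of Lemma 1, respectively.

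For $z\in\Omega$, let $\lambda(z)$ be the value of the first token that is free at $z$. This is a step function. Put $c=\int_\Omega\lambda(z)\varphi(z)\,dz$. We show that $o$ is close to the constant $c$ throughout $I$.

*Step 2: approximate cancellation.* Fix $s_0\in I$. Let $\alpha_i$ and $\beta_j$ be the attention weights of the dense cache and the replacement at $s_0$. Then

$$\sum_{i,j}\alpha_i\beta_j(v_i-u_j)e^{s(x_i+y_j)}=\Bigl(\sum_i\alpha_ie^{sx_i}\Bigr)\Bigl(\sum_j\beta_je^{sy_j}\Bigr)\bigl(o(s_0+s)-\hat o(s_0+s)\bigr).$$

For integers $|s|<M$, the three factors have modulus at most $e^{M/2}$, $m$ and $\varepsilon$. The middle bound holds because $j^*$ is dominant and $y_{j^*}=0$. Define

$$P(z)=\sum_j\beta_j\varphi(z-y_j),\qquad U(z)=\sum_j\beta_ju_j\varphi(z-y_j),\qquad C_i=\alpha_i(v_iP-U).$$

These functions vanish outside $\Omega$. Since $90e^{1/2}<150$, Lemma 3 gives, for all real $f$,

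$$\Bigl|\sum_iC_i(f-x_i)\Bigr|\le\alpha\eta,\qquad\text{where }\ \eta=\frac{m\varepsilon}{\alpha}\Bigl(\frac{150}\gamma\Bigr)^M. \tag{4}$$

If $i$ is free at $z$, only one term survives in (4) at $f=z+x_i$, so $|v_iP(z)-U(z)|\le\eta$. Consequently, on $\Omega$,

$$|\lambda P-U|\le\eta,\qquad |C_i|\le\alpha_i(\Delta P+\eta)\quad\text{for all } i. \tag{5}$$

Let $z$ and $z'$ be linked, with $P(z)\le P(z')$, and let $i$ be free at both. Then $|\lambda-v_i|\,P\le2\eta$ at both points, and therefore

$$|\lambda(z)-\lambda(z')|\,P(z)\le4\eta. \tag{6}$$

*Step 3: a variance estimate.* Write $\bar o=o(s_0)$ and

$$F(f)=\sum_{i:\,f-x_i\in\Omega}\bigl(\lambda(f-x_i)-\bar o\bigr)\,C_i(f-x_i).$$

The points $f-x_i$ in this sum are pairwise linked. When the sum is nonempty, let $z'$ be one of them at which $P$ is largest. Split each factor as $(\lambda(z')-\bar o)+(\lambda(f-x_i)-\lambda(z'))$, where both parts have modulus at most $\Delta$. Applying (4) to the first part, and (5) and (6) to the second, gives

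$$|F(f)|\le\Delta\alpha\eta+\sum_i\alpha_i(4\Delta\eta+\Delta\eta)\le6\Delta\eta .$$

The function $F$ vanishes outside a set of measure at most $nm$. Since $\sum_iC_i=\bar oP-U$,

$$\int F=\int_\Omega(\lambda-\bar o)(\bar oP-U)=-\int_\Omega(\lambda-\bar o)^2P+\int_\Omega(\lambda-\bar o)(\lambda P-U).$$

By (5), it follows that $\int_\Omega(\lambda-\bar o)^2P\le6nm\Delta\eta+m\Delta\eta\le7nm\Delta\eta$. Dominance gives $\beta_{j^*}\ge1/m$, so $P\ge\varphi/m$. Jensen's inequality now yields

$$\bigl(c-o(s_0)\bigr)^2\le7nm^2\Delta\eta\qquad\text{for every } s_0\in I. \tag{7}$$

Neither $c$ nor $\eta$ depends on $s_0$.

*Step 4: recovering the values.* Let $s_0$ be the first point of $I$. By (7), for integers $0\le s<n$,

$$\Bigl|\sum_i\alpha_i(v_i-c)e^{sx_i}\Bigr|\le e^{(n-1)/2}\sqrt{7nm^2\Delta\eta}.$$

The nodes $e^{x_i}$ are at most $e^{1/2}$ and are at least $\gamma e^{-1/2}$ apart. Each of their Lagrange basis polynomials therefore has $\|\cdot\|_1$ at most $\bigl((1+e^{1/2})e^{1/2}/\gamma\bigr)^{n-1}$. Since $e(1+e^{1/2})<8$, we obtain, for every $i$,

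$$\alpha\,|v_i-c|\le(8/\gamma)^{n-1}\sqrt{7nm^2\Delta\eta}.$$

Some token has $|v_i-c|\ge\Delta/2$. Squaring and substituting for $\eta$ gives

$$\varepsilon\ \ge\ \frac{\Delta\alpha^3}{28nm^3}\Bigl(\frac\gamma8\Bigr)^{2n-2}\Bigl(\frac\gamma{150}\Bigr)^{nm}\ \ge\ \Delta\alpha^3\Bigl(\frac\gamma{150}\Bigr)^{n(m+2)},$$

because $\gamma\le1$ and $28n^4\,8^{2n-2}\le150^{2n}$. □

**Corollary 2.** Let $\mathcal B$ be a ball on which the density is bounded below. Outside finitely many hyperplanes, every $\xi$ gives distinct triple sums of the $x_i$. Choose such a $\xi$ short enough that the $x_i$ lie in an interval of length 1, and that some smaller ball $\mathcal B_0$ satisfies $\mathcal B_0+s\xi\subset\mathcal B$ for $0\le s<2n^3$. The dense attention weights are bounded below on $\mathcal B$. Theorem 3 thus gives $\varepsilon_0>0$, independent of the replacement and of $q_0\in\mathcal B_0$, such that

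$$\sum_{s=0}^{2n^3-1}\|\hat o(q_0+s\xi)-o(q_0+s\xi)\|\ge\varepsilon_0 .$$

Integrating over $q_0\in\mathcal B_0$ gives $\int_{\mathcal B}\|\hat o-o\|\ge\varepsilon_0\operatorname{vol}(\mathcal B_0)/(2n^3)$. Multiplying by the lower bound on the density completes the proof. □
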